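# The Accelerated DC Algorithm Has a Logarithmic Worst-Case Rate on Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

At each iteration, the Accelerated DCA (*ADCA*) of Phan, Le and Le Thi takes either a DCA step or a FISTA step, according to a test on the last $q+1$ objective values. On convex programs these two methods have rates $O(1/k)$ and $O(1/k^2)$. We ask which rate survives the switching. For every fixed $q$, we prove that the worst-case error of *ADCA*, relative to the squared initial distance to a solution, is

$$\Theta\big((\log k)^{-\log_2(3/2)}\big).$$

Hence *ADCA* can be exponentially slower than both methods that it combines. We also prove a polylogarithmic lower bound for smooth unconstrained convex programs. The same results hold for the proximal gradient methods niAPG and APGnc.

## 1 Introduction

Consider the program

$$\min_{x\in\mathbb R^d}\{F(x):=f(x)+g(x)\},\tag{1}$$

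where $f$ is convex with $L$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and a minimizer $x^*$ exists. For positive $\rho\ge L$, it is the DC (Difference of Convex functions) program with components

$$G=\tfrac\rho2\|\cdot\|^2+g,\qquad H=\tfrac\rho2\|\cdot\|^2-f.$$

For this decomposition, DCA [Pham Dinh and Le Thi, 1997] is the proximal gradient method, whose error is at most $\rho\|x^0-x^*\|^2/(2k)$. Applying the extrapolation of [Nesterov, 1983] at every step gives FISTA, whose error is $O(\rho\|x^0-x^*\|^2/k^2)$ [Beck and Teboulle, 2009].

*ADCA* [Phan *et al.*, 2018] uses the extrapolated point when its value does not exceed the largest of the last $q+1$ values. Otherwise it takes a plain DCA step. Its authors justify their extrapolation coefficients by the rate of FISTA, so one expects a guarantee between the two above. To examine this, we study

$$W_q(k)=\sup\frac{F(x^k)-F(x^*)}{\rho\|x^0-x^*\|^2},$$

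where $x^k$ is generated by *ADCA*. The supremum is over all dimensions, all programs (1), all $\rho\ge L$ and all $x^0\in\operatorname{dom}F\setminus\{x^*\}$.

**Paper's contribution.** Put $\gamma=\log_2(3/2)=0.5849\ldots$

Firstly, we prove that $W_q(k)\le C(\log(q+2)/\log k)^\gamma$.

Secondly, we prove that $W_q(k)\ge c(\log k)^{-\gamma}$ for every $q$. Thus, for fixed $q$, guaranteeing relative accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/\gamma}))$ iterations, against $O(1/\varepsilon)$ for DCA.

The closest earlier results concern the same test. It appears in niAPG [Yao *et al.*, 2017], where an $O(1/k)$ bound is proved for the smallest squared stationarity residual. For $q=0$, [Li *et al.*, 2017] and [Phan *et al.*, 2018] obtain asymptotic rates under boundedness and Łojasiewicz assumptions, with constants depending on the instance. Li *et al.* show that these rates match those of the method of [Li and Lin, 2015], which takes a second proximal step and retains $O(1/k^2)$ on convex programs. Our lower bound separates the two methods exponentially. Inertial methods with prescribed coefficients are analyzed in [Attouch and Cabot, 2018]. The restart rules of [O'Donoghue and Candès, 2015] reset the coefficients after a failed test, which *ADCA* does not do. To our knowledge, neither a rate for *ADCA* in terms of the initial distance alone nor a lower bound worse than the rate of DCA was known.

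Finally, we show that nonsmoothness is not the cause: there is no polynomial rate even when $g=0$.

Section 2 contains the upper bound and Section 3 the matching examples. Section 4 treats smooth programs, and Section 5 lists what remains open.

## 2 ADCA for Convex Programs

We write $[a]_+=\max(a,0)$, and $\chi_\Omega$ for the indicator function of $\Omega$. For program (1), *ADCA* reads as follows.

**Algorithm 1** *ADCA* for (1)

> Choose $x^0$ and an integer $q\ge0$, and put $z^0=x^0$. For $k=0,1,\dots$:
>
> 1. If $k\ge1$, put $z^k=x^k+\beta_k(x^k-x^{k-1})$.
> 2. If $F(z^k)\le\max_{[k-q]_+\le j\le k}F(x^j)$, *accept*: $v^k=z^k$. Otherwise *reject*: $v^k=x^k$.
> 3. Put $x^{k+1}=\arg\min_x\{G(x)-\langle\nabla H(v^k),x\rangle\}$.

Here $\beta_k=(t_k-1)/t_{k+1}$, with $t_0=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. Since $\frac12<t_{k+1}-t_k\le1$, we have

$$\frac{k-1}{k+3}<\beta_k\le\frac{k+1}{k+2}\qquad(k\ge1).\tag{2}$$

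**Remark 1.** We use no other property of $\beta_k$. The choice $\beta_k=k/(k+3)$ also satisfies (2). It gives niAPG with exact proximal steps and, for $q=0$, APGnc as stated in [Li *et al.*, 2017]. The treatment of ties plays no role below.

By scaling and translation, assume from now on that $\rho=1$, $x^*=0$ and $F(0)=0$. Put $d^k=x^k-x^{k-1}$, and write $v^k=x^k+b_kd^k$ with $b_k\in\{0,\beta_k\}$ and $b_0=0$.

### 2.1 Convergence Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, for all $q\ge0$ and $k\ge2$,*

$$W_q(k)\le C\left(\frac{\log(q+2)}{\log k}\right)^{\gamma}.$$

The proof rests on two lemmas. Rescale so that $\|x^0\|=1$, and set

$$e_k=F(x^k),\qquad \Gamma_k=\max_{[k-q]_+\le j\le k}e_j,$$

$$E_k=e_k+\tfrac12\|d^k\|^2,\qquad \delta_k=\tfrac12\|x^k\|^2-\tfrac12\|x^{k-1}\|^2.$$

The first lemma collects estimates of a standard type; see [Alvarez and Attouch, 2001; Chambolle and Dossal, 2015].

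**Lemma 1.** *Let $s^{k+1}=\nabla H(v^k)-\nabla H(x^{k+1})$, which belongs to $\partial F(x^{k+1})$.*

*(i) The sequences $\{\Gamma_k\}$ and $\{E_k\}$ are non-increasing, and $E_{k+1}\le(1-\beta_k)e_k+\beta_kE_k$ for $k\ge1$.*

*(ii) For $k\ge1$ we have $E_k\le2$, $\|d^k\|\le2$ and $\|x^k\|\le2k$. Moreover $\sum_{k\ge1}\|s^k\|^2\le4$.*

*(iii) For $k\geq1$, $\ \delta_{k+1}\le[\delta_k]_++2E_k-2e_k-e_{k+1}$.*

*Proof.* Put $y=\nabla H(v^k)\in\partial G(x^{k+1})$. The function $G$ is 1-strongly convex, and $H$ is convex with 1-Lipschitz gradient. Hence, for every $u$,

$$\begin{aligned}
G(u)&\ge G(x^{k+1})+\langle y,u-x^{k+1}\rangle+\tfrac12\|u-x^{k+1}\|^2,\\
H(u)&\le H(v^k)+\langle y,u-v^k\rangle+\tfrac12\|u-v^k\|^2,\\
H(x^{k+1})&\ge H(v^k)+\langle y,x^{k+1}-v^k\rangle+\tfrac12\|s^{k+1}\|^2.
\end{aligned}$$

Together these give

$$e_{k+1}+\tfrac12\|x^{k+1}-u\|^2+\tfrac12\|s^{k+1}\|^2\le F(u)+\tfrac12\|v^k-u\|^2.\tag{3}$$

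The choice $u=v^k$ gives $e_{k+1}\le\Gamma_k$. The choice $u=x^k$ gives

$$E_{k+1}+\tfrac12\|s^{k+1}\|^2\le e_k+\tfrac12\beta_k\|d^k\|^2\le E_k.\tag{4}$$

This proves (i). Taking $k=0$ and $u=0$ in (3), we get $\|x^1\|\le1$ and

$$E_1+\tfrac12\|s^1\|^2\le\tfrac12-\tfrac12\|x^1\|^2+\tfrac12(1+\|x^1\|)^2\le2.$$

With (4), this proves (ii). For $k\ge1$, the choice $u=0$ gives

$$\delta_{k+1}\le b_k\delta_k+\tfrac12b_k(1+b_k)\|d^k\|^2-e_{k+1},$$

which implies (iii). □

By (iii), the growth of $\|x^k\|^2$ slows down whenever the objective values exceed two thirds of the energy $E_k$. The next lemma exploits this.

**Lemma 2.** *Let $k\ge(q+1)^2$, $E_k\le A\le2$ and $0<a\le1$. Then $E_{k'}\le\frac23A+2a$ for all $k'\ge4000k^2/a^5$.*

*Proof.* Put $B=\frac23A+a$ and $K=\lceil1700k^2/a^4\rceil$. We first show that $\Gamma_K\le B$.

Suppose not. Then for each $j\in[k,K]$ there is $i\in[j-q,j]$ with $e_i>B$, and $i\ge1$. Convexity gives $e_{l+1}\ge e_l-2\|s^l\|$ for $l\ge1$. So $e_j$ and $e_{j+1}$ are both at least $B-2\pi_j$, where $\pi_j=\sum_{l=j-q}^j\|s^l\|$. By Lemma 1(iii),

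$$\delta_{j+1}\le[\delta_j]_+-3a+6\pi_j\le[\delta_j]_+-2a+\epsilon_j,\qquad\epsilon_j:=9\pi_j^2/a.\tag{5}$$

Let $\Phi_j=[\delta_j]_++\sum_{l\ge j}\epsilon_l$. Lemma 1(ii) gives

$$\Phi_k\le4k+36(q+1)^2/a\le40k/a.$$

By (5), $\Phi_{j+1}\le\Phi_j$ for $j\in[k,K]$. If $\delta_{j+1}>-a$, then (5) also gives $[\delta_j]_++\epsilon_j>a$, and therefore $\Phi_{j+1}\le\Phi_j-a$. There are at most $40k/a^2$ such indices, and each has $\delta_{j+1}\le40k/a$. Summing $\delta_{j+1}$ over $j\in[k,K]$, we obtain

$$0\le\tfrac12\|x^{K+1}\|^2\le2k^2+\frac{40k}{a^2}\Big(\frac{40k}a+a\Big)-a(K-k+1)<0,$$

a contradiction.

Thus $e_j\le B$ for all $j\ge K$. For these $j$, Lemma 1(i) and (2) give $[E_{j+1}-B]_+\le\frac{j+1}{j+2}[E_j-B]_+$. Hence $E_{k'}\le B+2(K+1)/(k'+1)\le B+a$. □

*Proof of Theorem 1.* Start from $A_0=2$ and $k_0=(q+1)^2$, and define

$$a_m=\frac{A_m}{6(m+1)^2},\qquad A_{m+1}=\tfrac23A_m+2a_m,\qquad k_{m+1}=\lceil4000k_m^2/a_m^5\rceil.$$

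Then $A_m$ is non-increasing and $2(2/3)^m\le A_m\le5(2/3)^m$. Lemma 2 gives $E_{k_m}\le A_m$.

Since $\log k_{m+1}\le2\log k_m+O(m+1)$, there is an absolute constant $C_1$ with $\log k_m\le C_12^m\log(q+2)$. Take the largest $m$ for which the right side is at most $\log k$. Then $e_k\le E_k\le5\cdot2^{-\gamma m}$, which is the required bound. If there is no such $m$, use $e_k\le2$. □

## 3 The Worst Case of ADCA

**Theorem 2.** *There is an absolute constant $c>0$ such that $W_q(k)\ge c(\log k)^{-\gamma}$ for all $q\ge0$ and $k\ge3$. The examples have $f=0$, do not depend on $q$, and have decreasing objective values up to iteration $k$.*

We build the trajectory first and the function afterwards. The trajectory consists of stages, each with three phases.

* **Wait.** The iterate is at distance of order $R$ from $x^*$, on a gentle slope. Rejections keep it nearly at rest for about $R^2$ steps, while $\beta_k$ keeps approaching 1.
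* **Fall.** Extrapolations are accepted, and one third of the objective value turns into kinetic energy.
* **Orbit.** The iterate circles at an almost constant objective value while drifting away from $x^*$. Since $1-\beta_k$ is now about $R^{-2}$, it drifts to a distance of about $R^2$.

Each stage thus roughly squares $R$ and multiplies the error by $2/3$. Taking a maximum of pieces that involve new orthogonal directions is a classical device [Nemirovsky and Yudin, 1983].

### 3.1 Construction of a Stage

We treat two variants together. Variant 1 has $(Q,p)=(1,2)$ and proves Theorem 2. Variant 2 has $(Q,p)=(q+2,4/3)$ and is used in Section 4.

In stage $m\ge1$, put $\nu=(m+m_0)^2$ and $\theta=2^{-\nu}$, where $m_0$ is a sufficiently large absolute integer. All constants in $O(\cdot)$ and $\asymp$ are absolute. We write $X\approx Y$ for $X=(1+O(\nu^{-2}))Y$. Superscripts $-$ and $+$ refer to stages $m-1$ and $m+1$. Along with the points $x^k$ we define numbers $e_k$, which will turn out to be the objective values.

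The stage starts at an index $K$ with $b_K=0$. It receives a unit vector $u_{m-1}$ and the numbers

$$e=e_K,\qquad R=\langle u_{m-1},x^K\rangle,\qquad\Lambda=R/\sqrt e.$$

We assume inductively that

$$\Lambda\ge(Q/\theta)^{100},\qquad\text{and}\qquad R^-\le\theta^{20}R\quad\text{if }m\ge2.\tag{6}$$

The first stage has $K=0$, $e_0=1$ and $x^0=\Lambda_1u_0$, where $\Lambda_1$ is a large number depending only on $Q$.

**Schedule.** Let $n=1$ in Variant 1 and $n=1000QN$ in Variant 2. In both cases, $N$ is the least positive integer with $Nn^2\ge\theta^6\Lambda^2$. The three phases end at

$$K'=K+Nn,\qquad K''=K'+J,\qquad K^+=K''+M,$$

where $M=\lceil\theta Nn\rceil$ and $J$ is defined below. We prescribe $b_k=0$ at $k=K+n,K+2n,\dots,K'$ and at $k=K^+$. At the other indices of $(K,K^+]$ we prescribe $b_k=\beta_k$.

Put $\tau_{K+1}=1$, $\tau_{k+1}=1+b_k\tau_k$, $T_k=\sum_{K<j\le k}\tau_j$ and $T=T_{K'}$. If $k-j$ is the last index before $k$ at which $b$ vanishes, then (2) and induction give $j/5\le\tau_k\le j$. With (6) and $\tau_k\ge1$, this yields

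$$T\asymp\theta^6\Lambda^2,\qquad\Lambda\le\theta^6\Lambda^p/Q\le Nn\le T.\tag{7}$$

**Coordinates.** Enlarge the space by the following new orthonormal vectors:

* a vector $u_m$, with coordinate $\zeta=\langle u_m,\cdot\rangle$;
* $N+1$ vectors, with coordinates $w_0,\dots,w_N$;
* $2\nu$ auxiliary vectors.

In the span of $u_{m-1}$ and the auxiliary vectors, choose $2\nu$ orthonormal vectors whose coordinates, grouped in pairs $\xi_l=(\xi_l',\xi_l'')$, satisfy

$$\xi_l(u_{m-1})=(2^{-l-1},-\theta^2),\qquad l=1,\dots,\nu.$$

This is possible because the squares of these numbers sum to less than 1. The coordinates $\xi_l^-,\xi_l,\zeta,w_i$ belong to one orthonormal system. During the stage, the iterate moves only along the vectors of this system.

**Parameters.** The previous stage supplies a point $c^-\in\mathbb R^2$ and functions $\varphi_l^-=\|\xi_l^--c^-\|-\|c^-\|$. Their values at $x^K$ are $\bar\varphi_l^-\approx2^{-l-1}R^-$. Put

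$$\Pi(x)=\frac1T\sum_l\bar\varphi^-_l\,[\varphi_l^-(x)]_+,\qquad P=\Pi(x^K),$$

with $\Pi=0$ when $m=1$. Define

$$S=\frac{e-P}{\nu\theta^2R},\qquad D=\sqrt{\nu+2}\,S,\qquad\sigma=\frac D{\sqrt N},$$

$$V=\sqrt{\frac{2e}{3\nu}},\qquad J=\Big\lceil\frac VS\Big\rceil,\qquad\mu=\frac{10D^2}V.$$

From (6) and (7) we obtain

$$P=O(\theta^{34})e,\quad D^2T\asymp\theta^2e/\nu,\quad V/D\asymp\theta^2\Lambda,\quad J\le\theta K',\quad\mu\le\theta S.\tag{8}$$

**Wait and fall.** The first piece of the objective is the convex function

$$\mathcal A_m=-S\Big(\sum_l\xi_l''+\zeta+w_0\Big)-\sigma\sum_{i=1}^Nw_i+\Pi.$$

It satisfies $\mathcal A_m(0)=0$ and $\mathcal A_m(x^K)=e$. The Lipschitz constant of $\Pi$ is $\sqrt{P/T}\le D$, so $\mathcal A_m$ is $\sqrt3D$-Lipschitz.

For $K\le k\le K''$, define $x^k$ by

$$\xi_l=(2^{-l-1}R,\,-\theta^2R+ST_k),\qquad\zeta=w_0=ST_k,$$

$$w_i=\sigma\min(T_k,T_{K+in})\qquad(1\le i\le N),$$

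and move $\xi_l^-$ straight toward $c^-$ so that $\varphi_l^-(x^k)=[1-T_k/T]_+\,\bar\varphi_l^-$. Put $e_k=\mathcal A_m(x^k)$.

Throughout, let $s^{k+1}=v^k-x^{k+1}$. By the recursion for $\tau_k$, a coordinate of the form $\text{const}+aT_k$ contributes $-a$ to $s^{k+1}$. A coordinate that has stopped contributes 0, since it stops at an index where $b$ vanishes. Therefore, for $K\le k<K''$,

$$s^{k+1}\in\partial\mathcal A_m(x^{k+1})+\sigma\sum_{i\ge1:\ K+in\le k}\nabla w_i,\tag{9}$$

$$e_k-e_{k+1}=\tau_{k+1}\|s^{k+1}\|^2,\qquad D^2\le\|s^{k+1}\|^2\le3D^2.\tag{10}$$

If moreover $b_k\ne0$, then $s^{k+1}=s^k$, and $z^k$ lies strictly between $x^k$ and $x^{k+1}$.

During the fall, $\|s^{k+1}\|=D$ and $j(1-4J/K')\le\tau_{K'+j}\le j$. Thus $T_{K''}-T\approx J^2/2$, and (8) gives

$$S\tau_{K''}\approx V,\qquad ST_{K''}\approx\frac{\theta^2R}3,\qquad e_{K''}\approx e-\frac{(\nu+2)V^2}2=\frac23\Big(1-\frac1\nu\Big)e.\tag{11}$$

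**Orbit.** Let $c=(0,y)$, where $y$ is the mean of $\xi_l''(x^{K''-1})$ and $\xi_l''(x^{K''})$. This mean does not depend on $l$, and $|y|\le\theta^2R$. The points $\xi_l(x^{K''-1})$ and $\xi_l(x^{K''})$ lie on a circle with center $c$; let $r_l$ be its radius. Put

$$\varphi_l=\|\xi_l-c\|-\|c\|,\qquad\bar\varphi_l=r_l-\|c\|.$$

Then $\bar\varphi_l\approx r_l\approx2^{-l-1}R$. The second piece is the convex function

$$\mathcal C_m=\sum_la_l\big(\varphi_l+[\varphi_l-\bar\varphi_l]_+\big)-\mu(\zeta+w_0),\qquad a_l=\frac{e_{K''}+2\mu ST_{K''}}{\nu\bar\varphi_l}.$$

It satisfies $\mathcal C_m(0)=0$ and $\mathcal C_m(x^{K''})=e_{K''}$. By (8) and (11),

$$a_l\approx(1-1/\nu)V^2/r_l.\tag{12}$$

So the Lipschitz constant of $\mathcal C_m$ is $O(V^2/(\theta R)+\mu)=O(\theta S)$, which is at most $S$.

For $K''\le k<K^+$, obtain $x^{k+1}$ from $z^k$ by projecting each $\xi_l$ radially onto its circle and adding $\mu$ to both $\zeta$ and $w_0$. Put $e_{k+1}=\mathcal C_m(x^{k+1})$.

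Fix $l$. Let $\ell_k=\|\xi_l(d^k)\|$, and let $\lambda_k$ be the distance moved by the projection. Since consecutive points lie on the circle,

$$\lambda_k=\sqrt{r_l^2+\beta_k(1+\beta_k)\ell_k^2}-r_l\le\frac{\ell_k^2}{r_l},\qquad\beta_k^2\ell_k^2=\Big(1+\frac{\lambda_k}{r_l}\Big)\ell_{k+1}^2+\lambda_k^2.$$

It follows that

$$\ell_k^2\big(\beta_k^2-2\ell_k^2/r_l^2\big)\le\ell_{k+1}^2\le\ell_k^2.$$

By (2) and (7), $M(1-\beta_k^2)=O(\theta)$ and $MV^2/r_l^2=O(\theta^5)$. Hence $\ell_k\approx V$ and $\lambda_k\approx V^2/r_l$ throughout the orbit. The factor $1-1/\nu$ in (12) now ensures that $a_l\le\lambda_k\le2a_l$. This means that

$$s^{k+1}\in\partial\mathcal C_m(x^{k+1}),\qquad\|s^{k+1}\|\le S.\tag{13}$$

Similarly, $\zeta(d^{k+1})=\beta_k\zeta(d^k)+\mu$ and $M\mu=O(\theta^3)V$. Therefore

$$\zeta(d^{k+1})=w_0(d^{k+1})\approx V,\qquad e_k-e_{k+1}=2\mu\,\zeta(d^{k+1})\approx20D^2.\tag{14}$$

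### 3.2 Analysis of the Construction

**Lemma 3.** *Condition (6) passes to the next stage. Moreover,*

$$\tfrac23(1-2/\nu)e\le e^+\le e,\qquad\Lambda^+\ge\theta^8\Lambda^p/Q,\qquad D^+\le D.$$

*Proof.* By (8) and (14), the orbit lowers $e_k$ by $O(\theta^3)e$ in total. So (11) gives the bounds on $e^+$. By (14), $R^+\ge VM/2$. Using (7) and then (6),

$$\Lambda^+\ge R^+/\sqrt e\ge\theta^2Nn\ge\theta^8\Lambda^p/Q\ge\Lambda^{5/4}.$$

In particular $R^+\ge\Lambda^{1/4}R\ge\theta^{-25}R$. Since $\theta^+\ge\theta^{5/4}$, both parts of (6) hold for the next stage. Finally, $D\asymp e/(\sqrt\nu\,\theta^2R)$ and $R\le(\theta^+)^{20}R^+$ give $D^+\le D$. □

Carry out any finite number of stages. Let $\Omega$ be the set defined by the constraints $w_i(x)\le w_i(x^{K^+})$, $0\le i\le N$, of all these stages. Put

$$\psi=\max\{0,\mathcal A_1,\mathcal C_1,\mathcal A_2,\mathcal C_2,\dots\}+\chi_\Omega.$$

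This function is convex and lower semicontinuous, and $\min\psi=\psi(0)=0$. All the $x^k$ belong to $\Omega$, and $\{e_k\}$ is positive and decreasing.

**Lemma 4.** *Along the constructed trajectory:*

*(i) $\psi(x^k)=e_k$, and $s^k\in\partial\psi(x^k)$ for $k\ge1$.*

*(ii) If $b_k\ne0$, then $\psi(z^k)<e_k$. If $b_k=0$ and $k\ge1$, then $z^k\notin\Omega$.*

*Proof.* Fix a stage $m$. For $k\le K$, the coordinates $\zeta$ and $w_i$ vanish at $x^k$, and

$$\xi_l(x^k)=\alpha_k\xi_l(x^K),\qquad\alpha_k=\langle u_{m-1},x^k\rangle/R\in[0,1].$$

After $K^+$, the point $\xi_l$ moves toward $c$ and then stays fixed. Consequently,

$$\|\xi_l(x^k)\|\le1.1\cdot2^{-l-1}R\qquad\text{for all }k.\tag{15}$$

From index $K$ on, all directions of motion other than those of the $\xi_l$ are orthogonal to $u_{m-1}$. Since $\sum_l4^{-l-1}<1/12$, (15) gives, for $k\ge K$,

$$\langle u_{m-1},x^k\rangle=R+\sum_l\langle\xi_l(x^k)-\xi_l(x^K),\xi_l(u_{m-1})\rangle\ge R/2.\tag{16}$$

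Both estimates also hold at the points $z^k$ of the orbit.

(i) We show that $\mathcal A_m(x^k)\le e_k$ and $\mathcal C_m(x^k)\le e_k$ for every $k$.

*Case 1: $K\le k\le K''$.* Here $\mathcal A_m(x^k)=e_k$. Between $k$ and $K''$, the coordinates on which $\mathcal C_m$ depends move by the distance $D(T_{K''}-T_k)$. By (10),

$$\mathcal C_m(x^k)\le e_{K''}+SD(T_{K''}-T_k)\le e_k.$$

*Case 2: $k<K$.* Convexity and Case 1 give $\mathcal C_m(x^k)=\mathcal C_m(\alpha_kx^K)\le\alpha_ke\le e_k$. Also,

$$\mathcal A_m(x^k)=\alpha_k(e-P)+\Pi(x^k).$$

On the previous orbit, $\Pi(x^k)=P$. Before that orbit, $\alpha_k\le1/2$ by (11) and (6), and $\Pi(x^k)\le2P$ by (15) for stage $m-1$. In both situations $\mathcal A_m(x^k)\le e\le e_k$.

*Case 3: $k=K''+j$ with $1\le j\le M$.* Here $\mathcal C_m(x^k)=e_k$. Let $X$ and $Z$ be the increments of $\sum_l\xi_l''$ and of $\zeta$ since index $K''$. Then

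$$e_k-\mathcal A_m(x^k)=S(X+2Z)-2\mu Z,\qquad Z\approx jV.$$

As $\mu\le\theta S$, it suffices to prove that $X\ge-1.5jV$.

Let $\omega_l\approx V/r_l$ be the small angle subtended by the chord $\xi_l(d^{K''})$. The polar angle of $\xi_l-c$ equals $\omega_l/2$ at index $K''$. At each step it increases, by at most $\omega_l$.

If $r_l\ge jV/2$, this angle is still in $[\omega_l/2,\pi-\omega_l/2]$ at index $k$, so circle $l$ contributes a nonnegative amount to $X$. Every other circle contributes at least $-1.1r_l$. Since $r_l\approx2^{-l-1}R$, the radii below $jV/2$ sum to at most $1.1jV$. Thus $X\ge-1.21jV$.

*Case 4: $k>K^+$.* We have $\Pi(x^k)=0$, and $\sum_l|\xi_l''(x^k)|\le R$ by (15). Applying (16) to the next stage gives $\zeta(x^k)\ge R^+/2\ge R$. Hence $\mathcal A_m(x^k)\le0$.

From the end of the next wait on, all $\varphi_l$ vanish, so $\mathcal C_m(x^k)\le0$. During that wait, the coordinates $\xi_l,\zeta,w_0$ are affine functions of $T_k^+$. By convexity, (8) and (10),

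$$\mathcal C_m(x^k)\le(1-T_k^+/T^+)e^+\le e^+-3(D^+)^2T_k^+\le e_k.$$

The four cases prove that $\psi(x^k)=e_k$. The pieces in (9) and (13) are therefore active, and the sum in (9) is a normal vector to $\Omega$. So $s^k\in\partial\psi(x^k)$.

(ii) Suppose that $b_k\ne0$. During the wait and the fall, $z^k$ lies strictly between $x^k$ and $x^{k+1}$, and convexity gives $\psi(z^k)<e_k$.

For $K''\le k<K^+$, we have $z^k\in\Omega$. The pieces of earlier stages are nonpositive at $z^k$, by the argument of Case 4. All other pieces are $2D$-Lipschitz by Lemma 3. Hence (13) and (14) give

$$\psi(z^k)\le e_{k+1}+2DS<e_k.$$

Finally, $z^{K+in}$ violates the constraint on $w_i$, and $z^{K^+}$ violates the constraint on $w_0$. □

*Proof of Theorem 2.* Take $f=0$ and $g=\psi$. Step 3 of Algorithm 1 is then equivalent to $v^k-x^{k+1}\in\partial\psi(x^{k+1})$. By Lemma 4 and induction, *ADCA* generates the constructed trajectory, whatever the value of $q$.

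Let $\Lambda_m$ and $\nu_m$ denote the parameters of stage $m$. Lemma 3 gives

$$\log\Lambda_m\ge p^{m-1}\Big(\log\Lambda_1-\sum_{j\ge1}p^{-j}(8\nu_j+\log Q)\Big)\ge p^m,$$

provided that $\Lambda_1$ is large enough in terms of $Q$. By (7), stage $m$ ends after index $\exp(p^m)$. By Lemma 3, its final value is at least

$$(2/3)^m\prod_{j\ge1}(1-2/\nu_j)\ge\tfrac12(2/3)^m.$$

Given $k\ge3$, use $m=\lceil\log_p\log k\rceil$ stages. In both variants we obtain

$$e_k\ge\tfrac13(\log k)^{-\log_p(3/2)},\qquad\|x^0-x^*\|=\Lambda_1.\tag{17}$$

In Variant 1, $p=2$ and $\Lambda_1$ is absolute. □

**Remark 2.** The same proof applies with infinitely many stages in $\ell^2$. It gives a single convex function with a minimizer for which (17) holds for all $k\ge3$. For this function $\|x^k\|\to\infty$, by (16).

**Remark 3.** Large level sets are essential. Suppose that $\{F\le F(x^0)\}$ lies within distance $B$ of $x^*$. Taking $u=(1-\lambda)v^j$ in (3), for $k\le j\le k+q$, gives $\Gamma_{k+q+1}\le(1-\lambda)\Gamma_k+\lambda^2B^2/2$ for all $\lambda\in[0,1]$. Hence $e_k=O((q+1)B^2/k)$. Unlike for DCA and FISTA, $B$ cannot be replaced by $\|x^0-x^*\|$.

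## 4 Application to Smooth Unconstrained Programs

In Section 3 the rejections were caused by constraints. We remove these by passing to the Moreau envelope, a smoothing device used for lower bounds in [Guzmán and Nemirovski, 2015].

**Theorem 3.** *For every $q\ge0$ there is $c_q>0$ with the following property. For each $k\ge3$, there are a convex function $f$ with 1-Lipschitz gradient, a minimizer $x^*$ and a point $x^0\neq x^*$ such that ADCA with $g=0$ and $\rho=1$ satisfies*

$$f(x^k)-f(x^*)\ge\frac{c_q\|x^0-x^*\|^2}{(\log k)^{\gamma'}},\qquad\gamma'=\frac{\log(3/2)}{\log(4/3)}=1.409\ldots$$

*Proof.* Take $\psi$ from Variant 2 and put $f(x)=\min_u\{\psi(u)+\frac12\|x-u\|^2\}$. This function is convex with 1-Lipschitz gradient, and $\min f=f(0)=0$. Moreover, $v-\nabla f(v)$ is the proximal point of $\psi$ at $v$. So *ADCA* follows the constructed trajectory as long as its test makes the prescribed decisions.

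By Lemma 4(i), we have $f(x^k)\le e_k$ and $f(v^k)=e_{k+1}+\frac12\|s^{k+1}\|^2$. Also, for every $z$ and every $s\in\partial\psi(x^k)$,

$$f(z)\ge e_k+\langle s,z-x^k\rangle-\tfrac12\|s\|^2.\tag{18}$$

*Case 1: $b_k\ne0$.* Applying (18) with $z=x^k$ and $s=s^k$ gives

$$f(x^k)-f(z^k)\ge e_k-e_{k+1}-\tfrac12\|s^k\|^2-\tfrac12\|s^{k+1}\|^2.$$

During the wait and the fall, this is positive by (10), because $s^k=s^{k+1}$ and $\tau_{k+1}>1$. During the orbit, it is positive by (10), (13) and (14). So $z^k$ is accepted.

*Case 2: $b_k=0$ and $k\ge1$.* Consider the stage with $K<k\le K^+$. Let $w_i$ be the coordinate that reaches its bound at index $k$, and put $h=w_i(z^k-x^k)>0$. Let $\Delta$ bound $\|s^k\|^2$ and each of the last $q+1$ decrements $e_{j-1}-e_j$, $j\le k$.

We have $s^k+h\nabla w_i\in\partial\psi(x^k)$, $w_i(s^k)<0$ and $\langle s^k,d^k\rangle\ge e_k-e_{k-1}$. Thus (18) gives

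$$f(z^k)\ge e_k-2\Delta+h^2/2.$$

The threshold of the test is at most $e_k+q\Delta$. So $z^k$ is rejected if $h^2>2Q\Delta$. We check this in the two possible situations.

* For $k=K+in$, we can take $\Delta=3D^2n$, by (10) and $n\ge q+1$. Since $h=\beta_k\sigma\tau_k\ge\sigma n/10$, we get $h^2\ge10QD^2n>2Q\Delta$.
* For $k=K^+$, we can take $\Delta=21D^2$, by (14) and $M\ge q+1$. Here $h\approx V\asymp\theta^2\Lambda D$, so the inequality follows from (6).

Hence *ADCA* generates the constructed trajectory. By (18) and (8), $f(x^k)\ge e_k-\frac32D^2\ge e_k/2$. The result follows from (17) with $p=4/3$. □

All these decisions rest on strict inequalities. For each $k$, the example therefore persists, with $c_q/2$ in place of $c_q$, for $\rho$ slightly larger than $L=1$. This covers the requirement $\rho>L$ in Algorithm 2 of [Phan *et al.*, 2018].

## 5 Conclusion

For every fixed memory $q$, the worst-case rate of *ADCA* on convex programs is $\Theta((\log k)^{-\log_2(3/2)})$, and smoothness does not restore a polynomial rate. A rejection removes the velocity but lets $\beta_k$ keep growing. Later accepted steps can then carry the iterate very far from the solution while decreasing the objective.

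Our examples have very large constants and a dimension that grows with $k$, so they do not conflict with the good behavior reported in experiments. We have not determined the rate in fixed dimension, or whether the factor $\log(q+2)$ in Theorem 1 is necessary. For smooth programs, the exact exponent lies between $\gamma$ and $\gamma'$ and remains open.
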